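# Near-optimal models of linear order for weighted $\mathcal H_2$ passivation of one-ports and single-loop mixed $\mathcal H_2/\mathcal H_\infty$ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frequency-weighted $\mathcal H_2$-optimal passivation of single-input single-output systems when the poles of the passive model are free. The optimum is in general not rational, so the question is how many states are needed to approach it. We prove that, for rational data of degree $N$, order $O(N\log^2(1/\delta))$ suffices to come within a factor $1+\delta$ of the best bounded passive transfer function. The implied constant is universal: it does not depend on the damping, the dynamic range of the weight, or the size of the passivity violation. Passivity holds exactly, in either impedance or scattering form, and up to $N$ interpolation conditions in the open right half-plane can be imposed exactly as well. A matching lower bound shows that this order is optimal up to a constant for small $\delta$. Under standard regularity assumptions, the upper bound also applies to mixed $\mathcal H_2/\mathcal H_\infty$ control with one actuator and one sensor, without relaxing the $\mathcal H_\infty$ constraint. The proof uses a fixed-point argument and establishes existence only.

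**Keywords:** passivity, passivation, weighted $\mathcal H_2$-optimization, analytic interpolation, mixed $\mathcal H_2/\mathcal H_\infty$ control

**AMS subject classification:** 30E05, 41A20, 41A29, 93B36, 93C05

## 1. Introduction

Models of interconnects, power networks and mechanical structures are commonly fitted to data and made passive afterwards. Accuracy usually matters only in a frequency band, and the response at selected points may have to be kept. Passivation is therefore posed with a frequency weight and with side conditions [2, 1]. To keep the problem convex, one fixes the poles and changes only the output matrix. This leaves open how much could be gained by adding states, and how many would be needed.

Our setting is as follows. Consider an asymptotically stable system with one input, one output, and transfer function
$$G(s)=C(sI_n-A)^{-1}B+D,$$
together with a rational weight $V$. We call a real function $F\in\mathcal H_\infty$ *admissible* if $\operatorname{Re}F\ge0$ on $\mathbb C^+$ (the *positive real case*) or if $|F|\le1$ on $\mathbb C^+$ (the *bounded real case*). We want to minimize $\|(G-F)V\|_{\mathcal H_2}$ over all admissible $F$, rational or not, subject to finitely many interpolation conditions. More generally, we allow any cost
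$$\mathcal J(F):=\frac1{2\pi}\int_{-\infty}^{\infty}|a(\mathrm i\omega)F(\mathrm i\omega)-b(\mathrm i\omega)|^2\,\mathrm d\omega \tag{1.1}$$
with real rational $a$ and $b$.

In the positive real case without weight or side conditions, the optimum is obtained by cutting off the negative part of the Popov function. In general this fails, because a correction in one band changes the imaginary part, and the interpolated values, everywhere else. The cut-off must instead be applied after a Lagrange multiplier has been added, and this multiplier can be arbitrarily large compared with the optimal error. Our main idea is to approximate the cut-off relative to a frequency-dependent analytic level function, and to determine the level function and the multiplier together by a fixed-point argument.

Our main contributions are the following:

1. If $a$ and $b$ have degree at most $N$, then every admissible $F$ can be replaced by a rational function of order $O(N\log^2(1/\delta))$ that obeys the same constraint, matches $F$ at up to $N$ prescribed points of $\mathbb C^+$, and has cost at most $(1+\delta)\mathcal J(F)$; see Theorem 3.1. The constant is universal.
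2. For small $\delta$, this order cannot be improved beyond a constant factor, in either case; see Theorem 3.4.
3. We deduce order bounds for passivation with weights that do not vanish on the extended imaginary axis (Corollary 4.1), and for regular, strictly feasible mixed $\mathcal H_2/\mathcal H_\infty$ problems with one actuator and one sensor (Corollary 4.2).

### 1.1. Literature review and state-of-the-art

Passivation with fixed poles is a convex problem [2, 3, 4]. The KLAP method [1] solves its weighted and unweighted forms through a low-rank factorization of the Kalman-Yakubovich-Popov inequality, and [1] names the bounded real case as a next step. These works compare only models with the same poles. Knockaert [5] adds poles by applying a rational approximation of the ramp function to the Popov function. His bounds are uniform in frequency and are expressed through the worst passivity violation; weights and side conditions are not treated. Reduction of a spectral factor [6] preserves passivity, with an error bound that involves the $\mathcal H_\infty$-norms of the factors.

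In mixed $\mathcal H_2/\mathcal H_\infty$ control, controllers of plant order minimize an upper bound on the cost [7, 8]. Megretski [9] showed that the true optimum is in general not of finite order. Truncations of the Youla parameter converge to the optimal value, for $\mathcal H_\infty$ constraints [10] and for passivity constraints [11], but the truncation order depends on the plant. Analytic interpolation with a degree constraint [12, 13] gives low-order interpolants that optimize an entropy rather than (1.1). We are not aware of a published bound that guarantees a relative error in (1.1), with exact constraints, at an order determined by $N$ and $\delta$ alone.

Several ideas below are classical. Optimal densities that are positive parts of a multiplier appear in [14], and Georgiou [12] used a topological argument to match interpolation data. Lemma 2.3 adapts the iteration of Rubio de Francia [15]. Lemma 2.4(ii) is the easy half of the Helson–Szegő theorem [16], and Lemma 2.5 is a variant of Newman's approximation [17]. Hankel singular values give lower bounds in $\mathcal H_2$ approximation in [18], and their root-exponential decay goes back to Widom [19].

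### 1.2. Organization of the manuscript

Section 2 collects the tools. In Section 3 we state the main result, prove it in both cases, and show that it is sharp. The applications follow in Section 4, and Section 5 lists what remains open.

### 1.3. Notation

Most of the work is done on the unit disc $\mathbb D$, with boundary $\mathbb T$ and Hardy spaces $H^2,H^\infty$. Integrals without limits refer to normalized Lebesgue measure on $\mathbb T$. We write $\|u\|_w^2=\int w|u|^2$ and $u_\pm=\max(\pm u,0)$. The orthogonal projection onto $H^2$ is $P_+$, and $P_-=I-P_+$.

A function is *real* if $f(\bar z)=\overline{f(z)}$. It is *even* if it is also real-valued on $\mathbb T$. If $u$ is rational, then $\bar u|_{\mathbb T}$ is rational of the same degree. A *Schur function* is holomorphic and bounded by one in $\mathbb D$. The class $\mathcal M$ consists of the real functions that are meromorphic near $\overline{\mathbb D}$ and have no pole on $\mathbb T$. For $u\in\mathcal M$, the number of poles in $\mathbb D$ is $p(u)$. The Herglotz transform of a measure or density is $\mathsf H[\mu](z)=\int\frac{\zeta+z}{\zeta-z}\,\mathrm d\mu(\zeta)$.

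The symbol $\lesssim$ hides universal constants only. The letter $c$ denotes positive universal constants that may change from line to line.

## 2. Preliminaries and rational building blocks

### 2.1. Interpolation, moments, and limits

We refer to [20] for standard facts on Hardy spaces. For a real finite Blaschke product $\Theta$ with $\Theta(0)=0$, define
$$\mathcal V(\Theta):=\{\operatorname{Re}k : k\in H^2\ominus\Theta H^2 \text{ real}\}.$$
This finite-dimensional space contains the constants. Its elements are even rational functions of degree at most $2\deg\Theta$, whose poles in $\mathbb D$ are among the zeros of $\Theta$. Zeros and poles are always counted with multiplicity.

**Lemma 2.1.**

(i) *If an even signed measure $\mu$ annihilates $\mathcal V(\Theta)$, then $\mathsf H[\mu]$ vanishes at the zeros of $\Theta$.*

(ii) *Every real Schur function agrees at the zeros of $\Theta$ with a real rational Schur function of degree at most $2\deg\Theta$.*

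*Proof.* The relevant values and derivatives of $\mathsf H[\mu]$ have the form $\int\bar k\,\mathrm d\mu$ with $k\in H^2\ominus\Theta H^2$. This space is spanned by real functions, and for these $\int\bar k\,\mathrm d\mu=\int\operatorname{Re}k\,\mathrm d\mu=0$. For (ii), Schur's algorithm gives an interpolant $s$ of degree at most $\deg\Theta$. Average it with $\overline{s(\bar z)}$. ∎

**Lemma 2.2.** *Suppose a sequence of real rational functions of degree at most $K$ is bounded in $L^1(\mathbb T)$, or locally uniformly bounded in $\mathbb D$. Then a subsequence converges to a real rational function of degree at most $K$, locally uniformly off a finite set. In the second case the convergence is also locally uniform in $\mathbb D$.*

*Proof.* Normalize the joint coefficient vector of numerator and denominator and pass to a convergent subsequence. If the limiting denominator were zero, the functions would tend to infinity off a finite set, which both hypotheses exclude. The last claim follows from the maximum principle. ∎

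### 2.2. Sectorial functions

Let $w>0$ be even and rational, of degree at most $N$, and without poles on $\mathbb T$. Let $\Theta_w$ be the real Blaschke product whose zeros are the origin and the poles of $w$ in $\mathbb D$. Define $\mathcal T_w$ as the set of all $t=\Lambda/w+h$, with $\Lambda\in\mathcal V(\Theta_w)$ and $h$ real and holomorphic near $\overline{\mathbb D}$, such that
$$\operatorname{Re}t>0,\qquad|\operatorname{Im}t|\le2\operatorname{Re}t\qquad\text{on }\mathbb T .$$
This is a convex cone in $\mathcal M$, and $p(t)\le2N+1$ for all $t\in\mathcal T_w$. Its elements are our level functions.

**Lemma 2.3.** *If $X\ge0$ is even and continuous and $\|X\|_w\le\varepsilon$ with $\varepsilon>0$, then some $t\in\mathcal T_w$ satisfies $\operatorname{Re}t>X$ on $\mathbb T$ and $\|t\|_w\le3\varepsilon$.*

*Proof.* Split an even $Y\in L^2$ as $Y_0+Y_1$, where $Y_0$ is its $L^2(w)$-orthogonal projection onto $w^{-1}\mathcal V(\Theta_w)$. Then $Y_1$ annihilates $\mathcal V(\Theta_w)$, so $\mathsf H[Y_1]\in\Theta_wH^2$ by Lemma 2.1. Hence $\int w\,\mathsf H[Y_1]^2=0$. The linear operator $TY:=\operatorname{Im}\mathsf H[Y_1]$ therefore satisfies $\|TY\|_w=\|Y_1\|_w\le\|Y\|_w$.

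Put $X^{(0)}=X$, $X^{(k+1)}=\frac12|TX^{(k)}|$, and $S=\sum_kX^{(k)}$. Then $S\ge X$, $|TS|\le2S$, and $\|S\|_w\le2\varepsilon$. The function $S+\mathrm iTS=S_0+\mathsf H[S_1]$ has norm at most $2\sqrt2\,\varepsilon$.

To smooth it, set $t(z)=S_0(z)+\mathsf H[S_1](\varrho z)+\xi$ with $\varrho<1$ and $\xi>0$. On $\mathbb T$, the function $t-\xi$ is the Poisson mean of $S+\mathrm iTS$ plus a real-valued term that tends to zero uniformly as $\varrho\to1$. The Poisson means of $X$ tend to $X$ uniformly. It remains to choose $\xi$ small and then $\varrho$ close to one. ∎

**Lemma 2.4.** *Let $u\in\mathcal M$ satisfy $\operatorname{Re}u>0$ and $|\operatorname{Im}u|\le6\operatorname{Re}u$ on $\mathbb T$.*

(i) *On $\mathbb T$ we have $u=|U|^2O$. Here $U$ is real rational with $\deg U\le p(u)$ and $U(0)=1$, the function $O$ is real with $\operatorname{Re}O>0$, and both are holomorphic and zero-free near $\overline{\mathbb D}$. The map $u\mapsto U$ is continuous from $C^1(\mathbb T)$ to $C(\mathbb T)$.*

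(ii) *We have $\|P_\pm\varphi\|_{|O|}\lesssim\|\varphi\|_{|O|}$ for all $\varphi\in L^2$.*

*Proof.* The winding number of $u$ is zero, so $u$ has as many zeros $\alpha_j$ as poles $\beta_j$ in $\mathbb D$. Take $U=\prod_j(1-\bar\alpha_jz)/(1-\bar\beta_jz)$. On $\mathbb T$ we have $|1-\bar\alpha z|^2=(z-\alpha)(1-\bar\alpha z)/z$, so $O=u/|U|^2$ extends as claimed. Continuity follows from $\overline{\log U}=P_-\log u$.

For (ii), write $\varphi^\pm=P_\pm\varphi$. Since $\int O\varphi^+\overline{\varphi^-}=0$, we obtain
$$\|\varphi^+\|_{|O|}^2\lesssim\operatorname{Re}\int O|\varphi^+|^2=\operatorname{Re}\int O\varphi^+\bar\varphi\le\|\varphi^+\|_{|O|}\|\varphi\|_{|O|}.\qquad∎$$

### 2.3. Approximation of the truncated square root

Consider the sets
$$\mathcal D_+:=\{|\operatorname{Im}\eta|\le4\operatorname{Re}\eta,\ |\eta|\le2\},\qquad\mathcal D_-:=\{|\operatorname{Im}\eta|\le-4\operatorname{Re}\eta\},\qquad\mathcal D:=\mathcal D_+\cup\mathcal D_- .$$
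Define $\kappa(\eta)=\eta^{1/2}$ on $\mathcal D_+$ and $\kappa=0$ on $\mathcal D_-$.

**Lemma 2.5.** *For $\gamma\in(0,\frac12]$ there is a strictly proper real rational function $r$ of degree $\lesssim\log^2(1/\gamma)$, without poles in $\mathcal D$, such that*
$$|r-\kappa|\lesssim\gamma|1-\eta|\ \text{ on }\mathcal D_+,\qquad|r|\lesssim\frac{\gamma}{1+|\eta|}\ \text{ on }\mathcal D_- .$$

*Proof.* Let $\mathcal C$ be the boundary of $\{\operatorname{Re}\zeta>0,\ |\zeta|<4\}$. For $\eta\in\mathcal D$ and $\zeta\in\mathcal C$ we have $|\zeta|+|\eta|\lesssim|\zeta-\eta|$, and
$$\kappa(\eta)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{\zeta^{1/2}}{\zeta-\eta}\,\mathrm d\zeta .$$
The part with $|\zeta|\le\gamma^2$ contributes $\lesssim\gamma/(1+|\eta|)$, and we discard it. Split the rest into $\lesssim\log(1/\gamma)$ arcs, each containing a point $\zeta_j$ such that $|\zeta-\zeta_j|\le\frac12|\zeta_j-\eta|$ on the arc for all $\eta\in\mathcal D$. On each arc, replace $(\zeta-\eta)^{-1}$ by
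$$\sum_{k<\ell}\frac{(\zeta_j-\zeta)^k}{(\zeta_j-\eta)^{k+1}},\qquad\ell=\lceil\log_2(1/\gamma)\rceil .$$
The relative error of this replacement is at most $\gamma$. After symmetrization, we obtain a real $r_0$ of the stated degree with $|r_0-\kappa|\lesssim\gamma/(1+|\eta|)$ on $\mathcal D$.

The function $r=r_0+2(1-r_0(1))/(1+\eta^2)$ obeys the same estimate and has $r(1)=1$. The Schwarz lemma on $|\eta-1|\le\frac12$ gives the bound on $\mathcal D_+$. ∎

## 3. Near-optimal approximants of linear order

### 3.1. Main result and reformulation

**Theorem 3.1.** *Let $a,b$ be real rational functions of degree at most $N\ge1$. Let $\mathcal Z$ be a list of at most $N$ points in $\mathbb C^+$ that is closed under conjugation, with repeated points standing for derivatives. Let $F$ be admissible with $\mathcal J(F)<\infty$, and let $\delta\in(0,\frac12]$. Then there is a real rational function $\widehat F$, positive real or bounded real according to the case, such that*
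$$\widehat F=F\ \text{ on }\mathcal Z,\qquad\mathcal J(\widehat F)\le(1+\delta)\mathcal J(F),\qquad\deg\widehat F\lesssim N\log^2(1/\delta).$$
*In the positive real case, $\widehat F$ may have poles on $\mathrm i\mathbb R\cup\{\infty\}$, but only at zeros of $a$.*

The last assertion is automatic, since $a(\widehat F-F)$ is square integrable. Before proving the rest, we reduce it to a regular problem on the disc.

**Regular problem.** Let $w>0$ be even and $g$ be real, both rational of degree $\lesssim N$ and without poles on $\mathbb T$. Put $J(f):=\|f-g\|_w^2$. Let $\Theta$ be a real Blaschke product of degree $\lesssim N$ that vanishes at the origin and at the interpolation nodes and satisfies
$$w\Theta,\quad wg\Theta,\quad w\bar g\Theta\ \in\ zH^\infty. \tag{3.1}$$
Let $f\in H^\infty$ be real, with $\inf\operatorname{Re}f>0$ in the positive real case and $0<\|f\|_\infty<1$ in the bounded real case. We will find a real rational $\hat f$ in the same class (with non-strict inequality) such that
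$$\hat f-f\in\Theta H^\infty,\qquad J(\hat f)\le(1+\delta)J(f),\qquad\deg\hat f\lesssim N\log^2(1/\delta). \tag{3.2}$$
Throughout, $\varepsilon^2:=J(f)$ and $\mathcal V:=\mathcal V(\Theta)$. We may assume $\varepsilon>0$, since otherwise $f=g$ is itself a solution.

*Proof that (3.2) implies Theorem 3.1.* Substitute $z=(s-1)/(s+1)$ and absorb the factor $(1+s)/\sqrt2$ into $a$ and $b$. Then $F$ becomes a function $f$ on $\mathbb D$, and the cost becomes $\int|af-b|^2$. We may assume $f\not\equiv0$. For small $\eta>0$, set
$$\chi=\frac1{1+\eta(|a|^2+|b|^2)},\qquad J_\eta(f)=\int\chi|af-b|^2+\eta\int|f|^2 .$$
Up to a nonnegative additive constant, $J_\eta$ is the regular cost with $w=\chi|a|^2+\eta$ and $g=\chi\bar ab/w$.

Let $f_\eta=f+\eta$ or $f_\eta=(1-\eta)f$, according to the case. Since $\chi|a|^2\le1/\eta$, we have $\limsup_{\eta\to0}J_\eta(f_\eta)\le\mathcal J(F)$. Apply (3.2) to $f_\eta$. The resulting functions have bounded degree. They are also locally uniformly bounded in $\mathbb D$, because they match $f_\eta$ at the origin. Lemma 2.2 gives a rational limit in the same class that interpolates $f$. By Fatou's lemma, its cost is at most $(1+\delta)\mathcal J(F)$. ∎

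### 3.2. Rational approximation of a positive part

Both cases lead to the quantity
$$\mathcal E_\Psi(\sigma):=\|\sigma-\Psi_+\|_w^2+2\int w\Psi_-\sigma,\qquad\sigma\ge0 .$$
Both $\Psi_+$ and $\Psi_-$ may be very large. We will only know that $\Psi_+$ is close to a rational function $\Phi$, and the error has to be small relative to that distance.

In this subsection, $w>0$, $\Phi$ and $\Psi$ are even rational functions of degree at most $N$ without poles on $\mathbb T$.

**Lemma 3.2.** *Let $\gamma\in(0,\frac12]$, and let $t\in\mathcal T_w$ satisfy $\operatorname{Re}t>|\Psi_+-\Phi|$ on $\mathbb T$. Then there is an even rational function $\sigma=\sigma(\Psi,t)\ge0$ of degree $\lesssim N\log^2(1/\gamma)$ with*
$$\int w\,(|\Psi|+|t|)\big(\sqrt\sigma-\sqrt{\Psi_+}\big)^2\lesssim\gamma^2\|t\|_w^2 . \tag{3.3}$$
*The map $(\Psi,t)\mapsto\sigma$ is continuous from $C^1(\mathbb T)\times C^1(\mathbb T)$ to $L^1$.*

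*Proof.* Define $\Pi:=\Phi+2t$ and $\Omega:=2\Phi-\Psi+3t$. On $\mathbb T$, the hypothesis gives
$$\operatorname{Re}\Pi\ge\Psi_++\operatorname{Re}t,\qquad|\operatorname{Im}\Pi|\le4\operatorname{Re}t,\qquad|\Pi-\Psi_+|\le3|t|,$$
$$\operatorname{Re}\Omega\ge|\Psi|+\operatorname{Re}t,\qquad|\operatorname{Im}\Omega|\le6\operatorname{Re}t,\qquad|\Omega|\le|\Psi|+5|t| .$$
By Lemma 2.4, we can write $\Pi=|U_1|^2O_1$ and $w\Omega=|U_2|^2O_2$ with $\deg U_1,\deg U_2\lesssim N$. The function $\eta:=\Psi/\Pi$ maps $\mathbb T$ into $\mathcal D$. With $r$ from Lemma 2.5, set
$$W:=U_1O_1^{1/2}\kappa(\eta)=\frac{U_1}{|U_1|}\sqrt{\Psi_+},\qquad Y:=U_1O_1^{1/2}r(\eta).$$

*Step 1: a pointwise estimate.* We claim that
$$|\Omega|\,|Y-W|^2=|\Omega|\,|\Pi|\,|r(\eta)-\kappa(\eta)|^2\lesssim\gamma^2|t|^2 . \tag{3.4}$$
Where $\Psi\ge0$, we have $|\Omega|\lesssim|\Pi|$ and $|1-\eta|\le3|t|/|\Pi|$. Where $\Psi<0$, we have $|\Pi|\le3|t|$ and $|\Omega|\lesssim|t|(1+|\eta|)$. In both cases (3.4) follows from Lemma 2.5.

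*Step 2: counting poles.* Since $\Pi$ has as many zeros as poles in $\mathbb D$, we have $p(\eta)\lesssim N$. Let $\zeta$ be a pole of $r$. The set $\mathcal D$ is star-shaped and does not contain $\zeta$, so $\eta-\zeta$ has winding number zero. It therefore has exactly $p(\eta)$ zeros in $\mathbb D$. Hence $Y\in\mathcal M$ and $p(Y)\lesssim N\deg r$.

*Step 3: passing to a rational function.* Put $Y':=(U_1/\overline{U_1})\overline Y$ on $\mathbb T$. Since $(U_1/\overline{U_1})\overline W=W$, we have $|Y'-W|=|Y-W|$. Define
$$\widehat W:=U_2^{-1}\big(P_-(U_2Y)+P_+(U_2Y')\big),\qquad\sigma:=|\widehat W|^2 .$$
Both $U_2Y$ and $\overline{U_2Y'}$ extend to elements of $\mathcal M$ with $\lesssim N\deg r$ poles. For such a function, $P_-$ is the sum of the principal parts in $\mathbb D$. Thus $\widehat W$ is real rational of degree $\lesssim N\deg r$. Moreover,
$$U_2(\widehat W-W)=P_-\big(U_2(Y-W)\big)+P_+\big(U_2(Y'-W)\big).$$
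Lemma 2.4(ii) and (3.4) now give
$$\int w|\Omega|\,|\widehat W-W|^2\lesssim\int w|\Omega|\,|Y-W|^2\lesssim\gamma^2\|t\|_w^2 .$$
This implies (3.3), because $|\sqrt\sigma-\sqrt{\Psi_+}|\le|\widehat W-W|$ and $|\Psi|+|t|\lesssim|\Omega|$.

Finally, $U_1,U_2,Y,Y'$ depend continuously on $(\Psi,t)$ in the uniform norm. So $\widehat W$ is continuous in $L^2$, and $\sigma$ in $L^1$. ∎

Estimate (3.3) does not bound $\mathcal E_\Psi(\sigma)$, since $\sigma$ may have narrow peaks where $|t|$ is small. We remove them by letting $t$ react to $\sigma$. The same fixed point will select the Lagrange multiplier.

**Proposition 3.3.** *Let $\mathcal K$ be a nonempty compact convex set in a finite-dimensional space. Let $\Lambda\mapsto\Psi_\Lambda$ be continuous from $\mathcal K$ to $C^1(\mathbb T)$, with each $\Psi_\Lambda$ as above and*
$$\|(\Psi_\Lambda)_+-\Phi\|_w\le\varepsilon\qquad\text{for all }\Lambda\in\mathcal K,$$
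*where $\varepsilon>0$. Let $\mathcal G$ be a continuous map that assigns a point of $\mathcal K$ to each $\Lambda\in\mathcal K$ and each even $\sigma\ge0$ in $L^1$. Then, for $\delta\in(0,\frac12]$, there are $\Lambda\in\mathcal K$ and an even rational $\sigma\ge0$ without poles on $\mathbb T$ such that*
$$\mathcal G(\Lambda,\sigma)=\Lambda,\qquad\mathcal E_{\Psi_\Lambda}(\sigma)\le\delta\varepsilon^2,\qquad\deg\sigma\lesssim N\log^2(1/\delta).$$

*Proof.* For each $\Lambda$, Lemma 2.3 gives an element of $\mathcal T_w$ of norm at most $3\varepsilon$ whose real part exceeds $|(\Psi_\Lambda)_+-\Phi|$. The strict inequality persists for nearby $\Lambda$. A finite partition of unity on $\mathcal K$ thus gives a $C^1$-continuous choice $t_0(\Lambda)$ with these properties.

Let $\mathcal X$ be the set of even continuous $X\ge0$ with $\|X\|_w\le\varepsilon$. Let $X_1,X_2,\dots$ be uniformly dense in $\mathcal X$, with majorants $t_1,t_2,\dots$ from Lemma 2.3.

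*Step 1: a finite-dimensional fixed point.* Fix $k$ and $\gamma$. For $\Lambda\in\mathcal K$ and $\lambda$ in the standard simplex $\Delta_k\subset\mathbb R^k$, put
$$t=t_0(\Lambda)+\sum_{j\le k}\lambda_jt_j,\qquad\sigma=\sigma(\Psi_\Lambda,t),\qquad e=\sqrt\sigma-\sqrt{(\Psi_\Lambda)_+},\qquad v_j=\int wX_je^2 .$$
The map
$$(\Lambda,\lambda)\mapsto\big(\mathcal G(\Lambda,\sigma),\ \operatorname{proj}_{\Delta_k}(\lambda+v)\big)$$
is continuous, so it has a fixed point by Brouwer's theorem. At that point, $v_j\le\sum_i\lambda_iv_i\le\int w|t|e^2$ for all $j\le k$. Label the fixed-point quantities by $k$. Since $\|t\|_w\le6\varepsilon$, estimate (3.3) gives $\mathcal G(\Lambda_k,\sigma_k)=\Lambda_k$ and
$$\int w\,(|\Psi_{\Lambda_k}|+X_j)\,e_k^2\lesssim\gamma^2\varepsilon^2\qquad(j\le k).$$

*Step 2: the limit.* Some $X_j$ is strictly positive, so $e_k^2$ and $\sigma_k$ are bounded in $L^1$. By density,
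$$\limsup_{k\to\infty}\int w\,(|\Psi_{\Lambda_k}|+X)\,e_k^2\lesssim\gamma^2\varepsilon^2\qquad\text{for all }X\in\mathcal X. \tag{3.5}$$
By Lemma 2.2, we may assume that $\Lambda_k\to\Lambda$ and that $\sigma_k$ converges to a rational $\sigma$ locally uniformly off a finite set.

For any $M$, some $X\in\mathcal X$ equals $M$ on a neighborhood of the exceptional points in $\mathbb T$. By (3.5), the integral of $we_k^2$ over that neighborhood is asymptotically $O(1/M)$. So no mass concentrates, and $\sigma_k\to\sigma$ in $L^1$. It follows that $\mathcal G(\Lambda,\sigma)=\Lambda$, that $\sigma$ has no poles on $\mathbb T$, and that (3.5) holds for the limit $e$.

*Step 3: the estimate.* If $e\not\equiv0$, the choice $X=\varepsilon e^2/\|e^2\|_w$ yields $\|e^2\|_w\lesssim\gamma^2\varepsilon$. Write $\Psi=\Psi_\Lambda$. Then $\sigma-\Psi_+=2e\sqrt{\Psi_+}+e^2$ and $\Psi_-\sigma=\Psi_-e^2$. Therefore
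$$\mathcal E_\Psi(\sigma)\le8\int w|\Psi|e^2+2\|e^2\|_w^2\lesssim\gamma^2\varepsilon^2 .$$
Take $\gamma$ to be a small universal multiple of $\sqrt\delta$. ∎

Below, $\pi\colon L^1\to\mathcal V$ is the $L^2$-orthogonal projection, extended by continuity, and $\operatorname{proj}_{\mathcal K}$ is the $L^2$-metric projection onto $\mathcal K$.

### 3.3. The positive real case

Put $\rho_0:=\operatorname{Re}f$, $\Phi:=\operatorname{Re}g$, and $\varepsilon_0:=\|\rho_0-\Phi\|_w\le\varepsilon$. Suppose that an even rational $\sigma\ge0$ without poles on $\mathbb T$ satisfies
$$\pi(\sigma-\rho_0)=0. \tag{3.6}$$
Then $\hat f:=\mathsf H[\sigma]$ is positive real, $\deg\hat f\le\deg\sigma$, and $\hat f-f\in\Theta H^\infty$ by Lemma 2.1. By (3.1), we have $\int w(\hat f-g)^2=\int w(f-g)^2$. The identity $|x|^2=2(\operatorname{Re}x)^2-\operatorname{Re}x^2$ thus gives
$$J(\hat f)-J(f)=2\big(\|\sigma-\Phi\|_w^2-\varepsilon_0^2\big). \tag{3.7}$$

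To construct $\sigma$, define for $\Lambda\in\mathcal V$
$$\Psi_\Lambda:=\Phi+\frac\Lambda w,\qquad L_\Lambda(\rho):=\|\rho-\Phi\|_w^2-2\int\Lambda(\rho-\rho_0).$$
Over $\rho\ge0$, the functional $L_\Lambda$ is minimized by $(\Psi_\Lambda)_+$, and $L_\Lambda(\rho)-\min L_\Lambda=\mathcal E_{\Psi_\Lambda}(\rho)$. Hence
$$d(\Lambda):=\mathcal E_{\Psi_\Lambda}(\rho_0)=\varepsilon_0^2-\min L_\Lambda$$
is convex, and $d(0)\le\varepsilon^2$. Because $\inf\rho_0>0$, a bound on $d(\Lambda)$ also bounds $\Psi_\Lambda$ in $L^1$. So $\mathcal K:=\{\Lambda\in\mathcal V:d(\Lambda)\le4\varepsilon^2\}$ is compact and convex. On $\mathcal K$,
$$\|(\Psi_\Lambda)_+-\Phi\|_w\le\sqrt{d(\Lambda)}+\varepsilon_0\le3\varepsilon .$$

Apply Proposition 3.3, with $3\varepsilon$ and $\delta/18$, to the map
$$\mathcal G(\Lambda,\sigma):=\operatorname{proj}_{\mathcal K}\big(\Lambda-\pi(\sigma-\rho_0)\big).$$
We obtain $\Lambda$ and $\sigma$ with $\mathcal E_{\Psi_\Lambda}(\sigma)\le\delta\varepsilon^2/2$ and
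$$\int(\Lambda'-\Lambda)(\sigma-\rho_0)\ge0\qquad\text{for all }\Lambda'\in\mathcal K. \tag{3.8}$$
Since $L_\Lambda(\sigma)-L_\Lambda(\rho_0)=\mathcal E_{\Psi_\Lambda}(\sigma)-d(\Lambda)$, the choice $\Lambda'=0$ in (3.8) gives
$$\|\sigma-\Phi\|_w^2+d(\Lambda)=\varepsilon_0^2+\mathcal E_{\Psi_\Lambda}(\sigma)+2\int\Lambda(\sigma-\rho_0)\le\varepsilon_0^2+\tfrac12\delta\varepsilon^2 . \tag{3.9}$$
In particular $d(\Lambda)<4\varepsilon^2$, so $\Lambda$ lies in the interior of $\mathcal K$. Then (3.8) forces (3.6). Combining (3.7) and (3.9) proves (3.2). ∎

### 3.4. The bounded real case

Now put $\rho_0:=|f|^2$. Then $\sup\rho_0<1$ and $\log\rho_0\in L^1$. For an even density $\rho$, let $o_\rho:=\exp(\frac12\mathsf H[\log\rho])$ be the outer function with $|o_\rho|^2=\rho$.

*Step 1: from densities to interpolants.* Let $\rho$ be even and continuous with $0<\rho\le1$, and suppose that
$$\int\Lambda\log(\rho/\rho_0)\ge0\qquad\text{for all }\Lambda\in\mathcal V\text{ with }\Lambda\ge0. \tag{3.10}$$
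Since $1\in\mathcal V$, this positive functional extends to $C(\mathbb T)$. It is therefore represented on $\mathcal V$ by a positive measure $\nu$, which we may take to be even.

Write $f=I\,o_{\rho_0}$ with $I$ inner. By Lemma 2.1(i), the real Schur function $I\exp(-\frac12\mathsf H[\nu])$ agrees with $f/o_\rho$ at the zeros of $\Theta$. By Lemma 2.1(ii), so does a real rational Schur function $s$ of degree $\lesssim N$. Then $f_\rho:=s\,o_\rho$ is a Schur function with $f_\rho-f\in\Theta H^\infty$. Using (3.1),
$$J(f_\rho)-J(f)=\int w\big(|f_\rho|^2-|f|^2\big)\le\int w(\rho-\rho_0). \tag{3.11}$$
If $\rho$ is rational, then $f_\rho$ is rational of degree $\lesssim N+\deg\rho$, by the Fejér–Riesz theorem.

*Step 2: the multipliers.* Choose $\beta>0$ with $\beta\int w\log(1/\rho_0)\le\delta\varepsilon^2/2$, and let
$$\mathcal A:=\{\beta w+\Lambda:\Lambda\in\mathcal V,\ \Lambda\ge0\}.$$
For $R\in\mathcal A$, the functional $L_R(\rho):=\int(w\rho-R\log\rho)$ is minimized over $0<\rho\le1$ by $\rho_R:=\min(1,R/w)$. Put
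$$\Gamma_R(\rho):=L_R(\rho)-L_R(\rho_R),\qquad d(R):=\Gamma_R(\rho_0).$$
The inequality $\log x\le2(\sqrt x-1)$ gives
$$d(R)\ge\|\sqrt{\rho_0}-\sqrt{\rho_R}\|_w^2+\int(R-w)_+\log(1/\rho_0). \tag{3.12}$$
Thus $d$ has compact sublevel sets in $\mathcal A$. It is also convex, with gradient $\log(\rho_R/\rho_0)$.

We will use the variational inequality
$$\int(R'-R)\log(\rho/\rho_0)\ge0\qquad\text{for all }R'\in\mathcal A . \tag{3.13}$$
Suppose it holds for some $R\in\mathcal A$ and $0<\rho\le1$. Taking $R'=R+\Lambda$ gives (3.10). Taking $R'=\beta w$ gives
$$\int R\log(\rho/\rho_0)\le\tfrac12\delta\varepsilon^2. \tag{3.14}$$

Let $R_*$ minimize $d$ on $\mathcal A$, and let $\rho_*=\rho_{R_*}$. This pair satisfies (3.13). Since $J(f_{\rho_*})\ge0$, inequality (3.11) shows that $\int w(\rho_0-\rho_*)\le\varepsilon^2$. Together with (3.14),
$$d(R_*)=\int w(\rho_0-\rho_*)+\int R_*\log(\rho_*/\rho_0)\le2\varepsilon^2 .$$
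So $\mathcal K:=\{R\in\mathcal A:d(R)\le4\varepsilon^2\}$ is compact and convex and contains $R_*$.

*Step 3: reduction to a positive part.* Let $\phi(x)=(1-x^2)/(1+x^2)$, which is $2$-Lipschitz. Define the rational functions
$$\Psi_R:=\frac{w-R}{w+R},\qquad\Phi:=\phi(|g|).$$
Then $(\Psi_R)_+=\phi(\sqrt{\rho_R})$. For $R\in\mathcal K$, inequality (3.12) gives $\|\sqrt{\rho_R}-|g|\|_w\le3\varepsilon$, and hence $\|(\Psi_R)_+-\Phi\|_w\le6\varepsilon$.

For $\sigma\ge0$, set
$$y:=\frac{2\sigma}{1+\sigma},\qquad\rho(R,\sigma):=\frac{R}{R+wy}\in(0,1].$$
We claim that
$$\Gamma_R\big(\rho(R,\sigma)\big)\le4\,\mathcal E_{\Psi_R}(\sigma). \tag{3.15}$$
Write $x=R/w$ and $\Psi=\Psi_R$. The integrand on the left is $w\,(k(y)-k(y_*))$, where
$$k(y)=\frac x{x+y}+x\log(x+y),\qquad y_*=(1-x)_+=\frac{2\Psi_+}{1+\Psi_+}.$$
Note that $|y-y_*|\le2|\sigma-\Psi_+|$. We distinguish two cases.

- If $x<1$, put $u=x+y\ge x$. Then $k(y)-k(y_*)=x(1/u-1+\log u)\le(u-1)^2=(y-y_*)^2$.
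- If $x\ge1$, then $k'(y)=x(x-1+y)/(x+y)^2\le2\Psi_-+y$. Hence $k(y)-k(0)\le4\Psi_-\sigma+2\sigma^2$.

This proves (3.15).

*Step 4: the fixed point.* The map
$$\mathcal G(R,\sigma):=\operatorname{proj}_{\mathcal K}\big(R-\pi\log(\rho(R,\sigma)/\rho_0)\big)$$
is continuous, because $R\ge\beta w$. Apply Proposition 3.3 with $6\varepsilon$ and $\delta/288$. We obtain $R\in\mathcal K$ and a rational $\rho=\rho(R,\sigma)$ of degree $\lesssim N\log^2(1/\delta)$. By (3.15), $\Gamma_R(\rho)\le\delta\varepsilon^2/2$. Moreover, the inequality in (3.13) holds for all $R'\in\mathcal K$. For $R'=R_*$ it reads
$$0\ge\int(R-R_*)\log(\rho/\rho_0)=\Gamma_{R_*}(\rho)-d(R_*)-\Gamma_R(\rho)+d(R).$$
Therefore $d(R)\le2\varepsilon^2+\delta\varepsilon^2/2<4\varepsilon^2$. Every segment from $R$ into $\mathcal A$ thus starts inside $\mathcal K$, and (3.13) holds on all of $\mathcal A$. This gives (3.10) and (3.14), and so
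$$\int w(\rho-\rho_0)=\Gamma_R(\rho)-d(R)+\int R\log(\rho/\rho_0)\le\delta\varepsilon^2 .$$
By Step 1, $\hat f=f_\rho$ satisfies (3.2). This completes the proof of Theorem 3.1. ∎

### 3.5. Sharpness

**Theorem 3.4.** *There are universal constants $c_0,\delta_0>0$ with the following property. For each of the two cases, each $N\ge2$, and each $\delta\in(0,\delta_0]$, there are data as in Theorem 3.1, with a single interpolation node, for which every feasible $\widehat F$ with $\mathcal J(\widehat F)\le(1+\delta)\mathcal J(F)$ has degree at least $c_0N\log^2(1/\delta)$.*

*Proof.* Let $n=N-1$. On the disc take $w=1$, $g=z^n$, and the node $0$. In the half-plane this corresponds to $a=\sqrt2/(1+s)$ and $b=ag$, which have degree at most $N$.

*Step 1: the positive real example.* Consider the bounded positive real function
$$f=\mathsf H[(\cos n\theta)_+]=\frac{z^n}2+\frac1\pi-\frac2\pi\sum_{j\ge1}\frac{(-1)^jz^{2nj}}{4j^2-1},$$
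which has $J(f)\le1$. Let $\hat f$ be positive real of degree at most $K$, with $\hat f(0)=f(0)$ and $J(\hat f)\le(1+\delta)J(f)$. As in (3.7), and because $\operatorname{Re}f$ is the projection of $\cos n\theta$ onto the nonnegative functions,
$$\|\hat f-f\|_2^2\le J(\hat f)-J(f)\le\delta .$$

For a power series with coefficients $h_i$, consider the Hankel matrix $[h_{i+j+1}]_{0\le i,j<2nM}$. For $\hat f-z^n/2$, it has rank at most $K+n$. For $f-z^n/2$, it is, up to signed permutations, the direct sum of $2n$ copies of $\frac2\pi\mathsf A_M$. Here $\mathsf A_M$ is the leading $M\times M$ block of
$$\mathsf A=\Big[\frac1{4(i+j+1)^2-1}\Big]_{i,j\ge0}=\Big[\frac14\int_0^1y^{i+j-1/2}(1-y)\,\mathrm dy\Big]_{i,j\ge0}.$$
The squared Frobenius distance between the two Hankel matrices is at most $2nM\delta$. Let $\lambda_k$ denote the $k$th largest eigenvalue. If $K+n\le2n(k-1)$, the Eckart–Young theorem gives
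$$\lambda_k(\mathsf A_M)^2\lesssim M\delta. \tag{3.16}$$

*Step 2: an eigenvalue bound.* Let $k=\ell^2$ with an integer $\ell\ge2$, and put $y_i=\tanh(i/\ell)$ for $1\le i\le k$. Then $1-y_i\ge e^{-2\ell}$. Let $B_i$ be the Blaschke product with zeros $y_j$, $j\ne i$. We have
$$|B_i(y_i)|=\prod_{j\ne i}\tanh\frac{|i-j|}\ell\ge\exp\Big(-2\ell\int_0^\infty\log\coth x\,\mathrm dx\Big)=e^{-c\ell}.$$
Any $q$ in the $k$-dimensional span of the $B_i$ equals $\sum_iq(y_i)B_i/B_i(y_i)$. If $\|q\|_2=1$, then $|q(y_i)|\ge e^{-c\ell}$ for some $i$. Also $|q'|\le e^{c\ell}$ on $[0,y_k]$. Hence $\int_0^1|q|^2(1-y)\,\mathrm dy\ge e^{-c\ell}$, and the min-max principle gives $\lambda_k(\mathsf A)\ge e^{-c\ell}$.

Truncating $\mathsf A$ to $\mathsf A_M$ changes it by $\lesssim1/M$ in norm. Taking $\log M$ to be a large universal multiple of $\ell$ in (3.16) therefore gives $\delta\ge e^{-c\ell}$. We may choose $\ell\le3+\sqrt{K/n}$, which proves the claim in the positive real case.

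*Step 3: the bounded real example.* For small $\eta>0$, take the target $1-\eta z^n$ and the Schur function $f_\eta=(2-\eta f)/(2+\eta f)$. Then $(1-f_\eta)/\eta\to f$ uniformly. Suppose that, along a sequence $\eta\to0$, there are competitors $\hat f_\eta$ of degree at most $K$. The functions $(1-\hat f_\eta)/\eta$ are positive real. By Lemma 2.2 and Fatou's lemma, they have a limit $\hat f$ as in Step 1. So the same lower bound on $K$ holds for all sufficiently small $\eta$. ∎

## 4. Applications

### 4.1. Frequency-weighted passivation

**Corollary 4.1.** *Let $G$ and $V$ be real, stable, proper scalar transfer functions of orders $n\ge1$ and $\nu$, and assume that $V$ has no zeros on $\mathrm i\mathbb R\cup\{\infty\}$. Impose $k$ interpolation conditions in $\mathbb C^+$, closed under conjugation. Let $e_*$ be the infimum of $\|(G-F)V\|_{\mathcal H_2}$ over all admissible $F$ that satisfy them, and assume $e_*<\infty$.*

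*Then, for $\delta\in(0,\frac12]$, there is an asymptotically stable admissible $\widehat G$ that satisfies the conditions, has the same feedthrough term as $G$, and obeys*
$$\|(G-\widehat G)V\|_{\mathcal H_2}\le(1+\delta)e_*,\qquad\deg\widehat G\lesssim(n+\nu+k)\log^2(1/\delta).$$

*Proof.* If $e_*=0$, then $G$ is an $\mathcal H_2$-limit of feasible functions and is itself feasible. Otherwise, choose a feasible $F$ with $\mathcal J(F)\le(1+\delta)e_*^2$, where $a=V$ and $b=GV$, and apply Theorem 3.1. Since $V$ has no zeros on the extended axis, finite cost forces $\widehat G$ to be stable with $\widehat G(\infty)=G(\infty)$. ∎

In particular, there is a pair $(\widehat A,\widehat B)$ of this size for which the convex fixed-pole problem, of the kind solved in [1], is within a factor $1+\delta$ of the optimum over all orders.

### 4.2. Single-loop mixed $\mathcal H_2/\mathcal H_\infty$ control

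Consider a stabilizable and detectable plant of order $n\ge1$ with one control input, one measured output, and no direct feedthrough between the two. It has two performance channels, each of arbitrary dimensions. By the Youla parameterization [21], the closed-loop maps are
$$T_i(Q)=T_i+Q\,u_iv_i\qquad(i=1,2),$$
where $Q\in\mathcal H_\infty$ is real and scalar. The matrices $T_i$, the columns $u_i$ and the rows $v_i$ are stable of degree $\lesssim n$. A rational $Q$ corresponds to a stabilizing controller of order at most $n+\deg Q$.

**Corollary 4.2.** *Assume that $u_2$ and $v_2$ do not vanish on $\mathrm i\mathbb R\cup\{\infty\}$, and that some stabilizing controller achieves $\|T_2(Q)\|_{\mathcal H_\infty}<\gamma$. Let $Q$ be any parameter, rational or not, with $\|T_2(Q)\|_{\mathcal H_\infty}\le\gamma$ and $\|T_1(Q)\|_{\mathcal H_2}<\infty$. Then, for $\delta\in(0,\frac12]$, there is a stabilizing controller of order $\lesssim n\log^2(1/\delta)$ whose parameter $\widehat Q$ satisfies*
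$$\|T_2(\widehat Q)\|_{\mathcal H_\infty}\le\gamma,\qquad\|T_1(\widehat Q)\|_{\mathcal H_2}^2\le(1+\delta)\|T_1(Q)\|_{\mathcal H_2}^2 .$$

*Proof.* Fix a frequency, possibly infinite, and write $M(q)=T_2+q\,u_2v_2$. The set $\{q\in\mathbb C:\|M(q)\|<\gamma\}$ is nonempty, open, convex and bounded. Since $u_2v_2$ has rank one,
$$\det\begin{bmatrix}\gamma I&M(q)\\M(q)^{\mathsf H}&\gamma I\end{bmatrix}=\alpha_0+2\operatorname{Re}(\alpha_1q)-\alpha_2|q|^2 .$$
This function is positive on the set and vanishes on its boundary. So the set is a disc and $\alpha_2>0$. Evaluation at $q=0,\pm1,\mathrm i$ shows that the $\alpha_j$ are rational in the frequency, of degree $\lesssim n$. The same holds for the center $q_0$ and the squared radius $\varrho^2>0$, and neither has poles on the extended axis.

Multiply a spectral factor of $\varrho^{-2}$ by a Blaschke product to obtain a real stable $h$ of degree $\lesssim n$ such that $|h|=1/\varrho$ on the axis and $hq_0$ is stable. The constraint then says that $F=h(Q-q_0)$ is bounded real. Conversely, any bounded real $\widehat F$ that agrees with $F$ at the zeros of $h$ in $\mathbb C^+$ gives a stable feasible parameter $\widehat Q=q_0+\widehat F/h$.

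Completing the square pointwise writes $\|T_1(Q)\|_{\mathcal H_2}^2$ as a cost (1.1) in $F$, with data of degree $\lesssim n$, plus a nonnegative constant. Now apply Theorem 3.1. ∎

## 5. Conclusions

For scalar rational data of degree $N$, we determined the worst-case order needed to solve weighted $\mathcal H_2$ problems within a factor $1+\delta$ under exact positive real or bounded real constraints and exact interpolation. For small $\delta$, it is $N\log^2(1/\delta)$ up to universal constants. Ill-conditioned data therefore never force a large model, and the same holds for controllers in the single-loop mixed problems of Corollary 4.2.

Two questions remain open. First, the poles are selected by Brouwer's theorem, and we give no efficient method for computing them. Second, Lemma 3.2 relies on the commutativity of scalar functions, so the results do not cover multiport systems or plants with several actuators or sensors.
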